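# The Number of Directions that Determine the Supremum of a Quasiconvex Function on a Symmetric Hadamard Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** Hadjisavvas, Lara and Martínez-Legaz proved that a proper, lower semicontinuous and quasiconvex function on $\mathbb R^n$ is bounded iff its qx-asymptotic function is real-valued. We show that this criterion holds on a symmetric Hadamard manifold exactly when there is no non-Euclidean factor of rank one. In that case, finitely many fixed directions determine the supremum of every such function, and we compute the least possible number. On irreducible spaces of rank at least two it is three, apart from two exceptional spaces and the noncompact Grassmannians of signature $(p,q)$ with $q>2p$. For real positive definite matrices, we give three explicit directions in every order $n\ge3$ and a counterexample in order two.

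**Keywords** Asymptotic functions · Geodesic quasiconvexity · Symmetric spaces · Convex hulls · Positive definite matrices

**Mathematics Subject Classification** 90C26 · 52A55 · 53C35

## 1 Introduction

The qx-asymptotic function $f^{qx}$ of Hadjisavvas, Lara and Martínez-Legaz [1] records the level at which a direction enters the asymptotic cones of the sublevel sets of $f$. It yields a boundedness criterion: a proper, lower semicontinuous (lsc) and quasiconvex function on $\mathbb R^n$ is bounded iff $f^{qx}$ is real-valued [1, Proposition 4.2]. Since asymptotic cones of convex sets are convex, it is in fact enough to test $n+1$ positively spanning directions to find $\sup f$. No set of $n$ directions works for every $f$.

Later studies of generalized asymptotic functions, such as [2–4], also take place in linear spaces. The definition of $f^{qx}$, however, makes sense on every Hadamard manifold. This includes the positive definite matrices, a basic setting of geodesic optimization [5]. For convex functions on such spaces, the slope at infinity is studied in [6,7]. For quasiconvex functions, we ask whether the boundedness criterion survives, and how many directions must be tested.

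We answer both questions for all symmetric Hadamard manifolds. Write such a manifold as $\mathbb R^{n_0}\times X_1\times\dots\times X_s$, with each $X_i$ irreducible of noncompact type. If some $X_i$ has rank one, the criterion fails. Otherwise it holds, and the least number of directions is
$$\max\{n_0+1,\nu(X_1),\dots,\nu(X_s)\}.$$
Here $\nu=4$ for two exceptional spaces, $\nu=1+\lceil q/p\rceil$ for the noncompact Grassmannians with $q>p\ge 2$, and $\nu=3$ in all other cases. Thus three directions suffice in spaces of arbitrarily large dimension.

The closest earlier work is that of Kleiner and Leeb [8]; see also Quint [9]. Kleiner and Leeb prove that a proper closed convex subset of an irreducible space of higher rank cannot be invariant under a Zariski dense group. They use the group to place the boundary of a maximal flat in the boundary of the set, and then apply a rigidity theorem, which we use too. They also point out that convex hulls in Hadamard spaces are hard to control, even for three rays. Our contribution is to obtain the flats from finitely many rays, without any invariance, and to find the exact number of rays whose closed convex hull is the whole space.

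In pinched negative curvature, Anderson's theorem [10] provides many convex sets, and our negative result rests on it. Lytchak and Petrunin [11] show that, for generic metrics, a connected convex set not contained in a geodesic has interior points. Their result does not cover symmetric metrics.

Section 2 fixes notation and states the results that we quote. Section 3 contains the lower bounds and the construction that attains them. In Section 4, we deduce the boundedness criterion and treat positive definite matrices by an independent, elementary argument.

## 2 Preliminaries and Basic Definitions

Throughout, $X$ is a Hadamard manifold of positive dimension, with distance $d$ and base point $o$. Geodesics have constant speed, possibly zero, and convexity is geodesic convexity. A *subspace* of $X$ is a complete, connected, totally geodesic submanifold. A function $f:X\to\mathbb R\cup\{+\infty\}$ is proper if it is finite somewhere, and quasiconvex if all the sets $S_\lambda(f):=\{f\le\lambda\}$ are convex. We refer to [12] for the basic geometry.

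A *direction* is a class of geodesic rays, where $\gamma$ and $\gamma'$ are equivalent if $\sup_{t\ge0}d(\gamma(t),\gamma'(t))<+\infty$. Each direction $u$ contains exactly one ray $\gamma_{x,u}$ starting at a given point $x$. We may therefore identify the set $X^\infty$ of directions with $T_oX$. The asymptotic cone of a nonempty closed convex set $C$ is
$$C^\infty:=\Big\{u\in X^\infty:\ \sup_{t\ge0}d(\gamma_{o,u}(t),C)<+\infty\Big\},$$
and $\emptyset^\infty:=\emptyset$.

**Proposition 2.1** *Let $C\subseteq X$ be nonempty, closed and convex.*

(a) *$C^\infty$ is a closed cone. For $x\in C$, one has $u\in C^\infty$ iff $\gamma_{x,u}$ lies in $C$. In particular, $C^\infty=X^\infty$ iff $C=X$.*

(b) *For $R\ge0$, the set $\{d(\cdot,C)\le R\}$ is closed and convex, with asymptotic cone $C^\infty$.*

(c) *Let $F:\mathbb R^k\to X$ map affinely parametrized lines to geodesics. The vectors $z$ for which the direction of $t\mapsto F(tz)$ belongs to $C^\infty$ form a closed convex cone.*

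*Proof* The function $d(\cdot,C)$ is convex, so it is bounded along a ray iff it is nonincreasing along it. This gives (a) and (b). The set in (c) is the recession cone of the finite convex function $d(F(\cdot),C)$. □

For a proper, lsc and quasiconvex $f$, we define, following [1],
$$f^{qx}(u):=\inf\{\lambda:\ u\in(S_\lambda(f))^\infty\}=\inf_{x\in X}\ \sup_{t\ge0}f(\gamma_{x,u}(t)).\tag{1}$$
The second equality follows from Proposition 2.1(a). Hence
$$\inf f=f^{qx}(0)\le f^{qx}(u)\le\sup f,\qquad u\in X^\infty.\tag{2}$$

We next recall some facts on symmetric spaces [13,14]. A symmetric Hadamard manifold splits as
$$X=\mathbb R^{n_0}\times Y,\qquad Y=X_1\times\dots\times X_s,\tag{3}$$
where $n_0,s\ge0$ and the $X_i$ are irreducible of noncompact type. By a *rank one factor* we mean an $X_i$ of rank one.

Let $G$ be the identity component of the isometry group of $Y$. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $o$, with involution $\theta$. We identify $Y^\infty$ with $\mathfrak p$, and write $g\cdot h$ for the direction of $t\mapsto g\exp(th)o$.

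Fix a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$, with root system $R$, root spaces $\mathfrak g_\alpha$ and Weyl group $W$. Fix an open Weyl chamber $\mathfrak a^+$, and let $w_0\in W$ map it to $-\mathfrak a^+$. The elements of $\operatorname{cl}\mathfrak a^+$ are called *dominant*, and $h^+$ is the dominant element of $Wh$. Put
$$\mathfrak n^\pm:=\bigoplus_{\alpha>0}\mathfrak g_{\pm\alpha},\qquad N^\pm:=\exp\mathfrak n^\pm,\qquad\sigma_\pm:=\pm\mathfrak a^+.$$
The sets $g\cdot\mathfrak a$ are called *apartments*, and the sets $g\cdot\sigma_+$ are called *chambers*. The chambers $g\cdot\sigma_+$ and $g\cdot\sigma_-$ are *opposite*. The following facts are standard.

(S1) $N^\pm$ fixes $\operatorname{cl}\sigma_\pm$ pointwise, and $N^+\exp\mathfrak a$ acts simply transitively on $Y$.

(S2) For $h\in\mathfrak a$, the vector $h^+$ depends only on the direction $g\cdot h$, and is called its *type*. The closure of each chamber contains exactly one direction of each type.

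(S3) The chambers form a manifold. The map $g\mapsto g\cdot\sigma_\mp$ is a diffeomorphism from $N^\pm$ onto the set of chambers opposite to $\sigma_\pm$, and this set is open and dense.

(S4) For $a\in\mathfrak a^+$, every geodesic line parallel to $t\mapsto g\exp(ta)o$ lies in the flat $g\exp(\mathfrak a)o$.

The multiplicities $\dim\mathfrak g_\alpha$ are constant on $W$-orbits. Table 1 lists the possibilities for irreducible spaces of rank $r\ge2$; see [14, Chapter X, Table VI]. We regard $C_2$ as $B_2$.

**Table 1** Root multiplicities ($k\ge1$)

| Root system | Roots | Multiplicities |
|---|---|---|
| $A_2$ | all | $1,\ 2,\ 4,\ 8$ |
| $A_r$, $r\ge3$ | all | $1,\ 2,\ 4$ |
| $D_r$ ($r\ge4$), $E_6,E_7,E_8,G_2$ | all | $1,\ 2$ |
| $F_4$ | all | at most $8$ |
| $B_r$ | $(\varepsilon_i\pm\varepsilon_j,\ \varepsilon_i)$ | $(1,k),\ (2,2)$; also $(3,4)$ if $r=2$ |
| $C_r$, $r\ge3$ | $(\varepsilon_i\pm\varepsilon_j,\ 2\varepsilon_i)$ | $(1,1),(2,1),(4,1),(2,2),(4,3)$; also $(8,1)$ if $r=3$ |
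| $BC_r$ | $(\varepsilon_i\pm\varepsilon_j,\ \varepsilon_i,\ 2\varepsilon_i)$ | $(2,2k,1),(4,4k,3),(4,4,1)$; also $(6,8,1)$ if $r=2$ |

The multiplicities $4$ and $8$ for $A_2$ belong to $SL_3(\mathbb H)/Sp(3)$ and $E_{6(-26)}/F_4$. The three entries containing $k$ belong to the noncompact Grassmannians $\mathrm{Gr}_{\mathbb K}(r,r+k)$, for $\mathbb K=\mathbb R,\mathbb C,\mathbb H$. Here $\mathrm{Gr}_{\mathbb K}(p,q)$ consists of the $p$-dimensional positive definite linear subspaces for a Hermitian form of signature $(p,q)$ on $\mathbb K^{p+q}$. We identify spaces that are isometric up to scale.

Finally, we quote two theorems.

**Theorem 2.1** (Anderson [10]) *Suppose that the sectional curvature of $X$ lies between two negative constants. Then every closed set of unit directions is the set of unit directions in $C^\infty$, for some nonempty closed convex $C\subseteq X$.*

**Theorem 2.2** (Kleiner and Leeb [8]) *Let $X$ be an irreducible symmetric space of noncompact type and rank at least two. Let $C\ne X$ be closed and convex, and suppose that $C^\infty$ contains an apartment. Then $C^\infty\subseteq Z^\infty$ for some subspace $Z\ne X$.*

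This is the irreducible case of [8, Theorem 3.1]. That theorem applies because the ideal boundary of $C$ is a closed, top-dimensional subbuilding, by [8, Lemma 2.3] and [15, Proposition 3.10.3].

## 3 Determining Sets of Directions

In this section, we define the number of directions to be tested and compute it for symmetric Hadamard manifolds.

### 3.1 Definition and Properties

**Definition 3.1** A nonempty finite set $U\subseteq X^\infty$ is *determining* if
$$\sup_Xf=\max_{u\in U}f^{qx}(u)$$
for every proper, lsc and quasiconvex $f$. We denote by $\tau(X)$ the least cardinality of a determining set, with $\tau(X):=+\infty$ if there is none.

**Proposition 3.1** *A nonempty finite set $U$ is determining iff $X$ is the only closed convex set $C$ with $U\subseteq C^\infty$.*

*Proof* Let $U$ be determining and $U\subseteq C^\infty$. For $f=d(\cdot,C)$, we have $f^{qx}=0$ on $U$. Hence $f\equiv0$ and $C=X$.

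Conversely, every real $\lambda>\max_Uf^{qx}$ satisfies $U\subseteq(S_\lambda(f))^\infty$, so $S_\lambda(f)=X$. Thus $\sup f\le\max_Uf^{qx}$, and (2) gives equality. □

The next property allows us to pass from directions to points.

**Proposition 3.2** *Let $U$ be determining, and let $Q_t$ be the closed convex hull of $\{\gamma_{o,u}(t):u\in U\}$. Every bounded subset of $X$ is contained in $Q_t$ for all large $t$.*

*Proof* Otherwise, there are $\rho>0$, $t_k\to+\infty$ and $z_k\notin Q_{t_k}$ with $d(o,z_k)\le\rho$. The functions
$$\varphi_k:=d(\cdot,Q_{t_k})-d(o,Q_{t_k})$$
are convex, 1-Lipschitz and vanish at $o$. By convexity, $\varphi_k\le0$ on $\gamma_{o,u}([0,t_k])$ for each $u\in U$.

Take the geodesic from the projection of $z_k$ on $Q_{t_k}$ to $z_k$, and prolong it by the length $\rho+1$. Its new endpoint $y_k$ has the same projection as $z_k$. Hence $\varphi_k(y_k)=\varphi_k(z_k)+\rho+1\ge1$.

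Along a subsequence, $y_k\to y$ and $\varphi_k\to\varphi$ locally uniformly. The closed convex set $\{\varphi\le0\}$ contains the rays $\gamma_{o,u}$, $u\in U$, but not $y$. This contradicts Proposition 3.1. □

### 3.2 Lower Bounds

For an irreducible symmetric space $X$ of noncompact type and rank at least two, put
$$\nu(X):=\begin{cases}4,&X=SL_3(\mathbb H)/Sp(3)\ \text{ or }\ X=E_{6(-26)}/F_4,\\ 1+\lceil q/p\rceil,&X=\mathrm{Gr}_{\mathbb K}(p,q),\quad q>p\ge2,\\ 3,&\text{otherwise.}\end{cases}$$
For a product (3) without rank one factors, put
$$\nu(X):=\max\{n_0+1,\nu(X_1),\dots,\nu(X_s)\}.$$

**Proposition 3.3** *Let $X$ be a symmetric Hadamard manifold without rank one factors. If $1\le\ell<\nu(X)$, then any $\ell$ points of $X$ lie in a proper subspace. Consequently, $\tau(X)\ge\nu(X)$.*

*Proof* A proper subspace is closed and convex, with empty interior. So the last assertion follows from the first and Proposition 3.2.

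The preimage of a proper subspace under the projection onto a factor is a proper subspace. We may therefore consider one factor at a time. Any $n_0$ points of $\mathbb R^{n_0}$ lie in an affine hyperplane, and any two points of $X_i$ lie on a geodesic. In the remaining cases, we find a nontrivial isometry fixing the given points. Its fixed point set is the required subspace.

*The Grassmannians.* If $\ell<1+\lceil q/p\rceil$, then $\ell p<p+q$. Some $v\ne0$ is then orthogonal to all the $\ell$ given positive subspaces. This vector is negative, being orthogonal to a maximal positive subspace. The reflection in $v^\perp$ fixes the given points, and moves every positive subspace not contained in $v^\perp$.

*The space $SL_3(\mathbb H)/Sp(3)$.* Its points are the positive definite quaternionic Hermitian matrices of order three and determinant one. Given three points, we may assume that they are $I$, a real diagonal matrix and a matrix $B$. After conjugation by a diagonal matrix of unit quaternions, $B_{12}$ and $B_{13}$ are real. Choose an imaginary unit quaternion $\iota$ commuting with $B_{23}$. Conjugation by $\iota I$ is a nontrivial isometry fixing the three points.

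*The space $E_{6(-26)}/F_4$.* This space has dimension $26$, and the stabilizer of the first point has dimension $52$. Under this stabilizer, the orbit of the pair formed by the other two points lies in a product of two spheres, of dimension at most $50$. Hence the stabilizer of all three points has positive dimension. □

A rank one factor has pinched negative curvature. In its presence, even finiteness of $f^{qx}$ in all directions does not give boundedness.

**Proposition 3.4** *Let $X=X'\times X''$ be a product of Hadamard manifolds, where $X''$ may be a point. Suppose that $\dim X'\ge2$ and that the curvature of $X'$ lies between two negative constants. Then there is an unbounded, 1-Lipschitz and quasiconvex $f:X\to\mathbb R$ for which $f^{qx}$ is real-valued. In particular, $\tau(X)=+\infty$.*

*Proof* By composing with the projection, we may assume that $X=X'$. Fix a unit vector $u_0\in T_oX$, and for integers $k\ge1$ set
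$$B_k:=\{u_0\}\cup\{u:\ \|u\|=1,\ \angle(u,u_0)\ge1/k\}.$$
These are increasing, closed, proper subsets of the unit sphere, and they cover it.

Let $H_k$ be the closed convex hull of the rays $\gamma_{o,u}$, $u\in B_k$. It lies in a closed neighborhood of finite radius of the set that Theorem 2.1 associates with $B_k$. By Proposition 2.1(b), the unit directions of $H_k^\infty$ are exactly those of $B_k$. Define
$$f(x):=\min_{k\ge1}\max\{k,d(x,H_k)\}.$$
This function is 1-Lipschitz and at least $1$. For $\lambda\ge1$,
$$S_\lambda(f)=\{x:\ d(x,H_{\lfloor\lambda\rfloor})\le\lambda\}.$$
This set is convex, and its asymptotic cone is $H_{\lfloor\lambda\rfloor}^\infty\ne X^\infty$. So $f$ is quasiconvex and unbounded, whereas $f^{qx}(u)=\min\{k:u\in H_k^\infty\}$ is finite for all $u$. □

### 3.3 A Construction Attaining the Bounds

We need three lemmas. The first two show that, in an irreducible space of higher rank, $\nu(X)-1$ suitable apartments in $C^\infty$ force $C=X$. The third obtains these apartments from $\nu(X)$ directions.

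**Lemma 3.1** *Let $X$ be irreducible of noncompact type and rank $r\ge2$, and let $\mu:=\nu(X)-2$. There are $y_1,\dots,y_\mu\in\mathfrak n^+$ such that $\mathfrak a$, the $y_j$ and the $\theta y_j$ generate the Lie algebra $\mathfrak g$.*

*Proof* We enlarge a $\theta$-stable subalgebra $\mathfrak h$, starting from $\mathfrak a$. Write $\mathfrak h_\alpha:=\mathfrak h\cap\mathfrak g_\alpha$. A *step at* a positive root $\alpha$ adjoins to the generators a vector of $\mathfrak g_\alpha\setminus\mathfrak h_\alpha$ and its image under $\theta$. If $\mathfrak h_\alpha=\mathfrak g_\alpha$, the step does nothing.

It suffices to reach $\mathfrak h_\alpha=\mathfrak g_\alpha$ for all $\alpha$, using at most $\mu$ steps at each positive root. Indeed, let $y_j$ be the sum over $\alpha$ of the vectors adjoined in the $j$-th step at $\alpha$. A subalgebra containing $\mathfrak a$ and $y_j$ contains the root components of $y_j$, and the root spaces generate $\mathfrak g$.

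Begin with one step at each simple root. From then on, the symmetric space $\exp(\mathfrak h\cap\mathfrak p)o$ has the maximal flat $\exp(\mathfrak a)o$, and its roots are the $\alpha$ with $\mathfrak h_\alpha\ne0$, with multiplicities $\dim\mathfrak h_\alpha$. They include the simple roots of $R$. This space is therefore irreducible of noncompact type, with Weyl group $W$. Its root system is $R$, or possibly $B_r$ if $R=BC_r$.

Thus the multiplicities of $\mathfrak h$ always appear in Table 1. Each further step at $\alpha$ raises the multiplicity on the whole orbit $W\alpha$, unless it already equals that of $\mathfrak g$. We now go through the table.

- *$A_2$.* There remain $3\mu-2$ steps. One suffices for multiplicity at most $2$. Three suffice for multiplicity $4$ or $8$, where $\mu=2$.

- *$A_r$ ($r\ge3$), $D_r$, $E_r$, $F_4$, $G_2$.* An orbit of multiplicity $m$ contains at least $m-1$ positive nonsimple roots. One step at each suffices.

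- *$B_r$, except $(3,4)$.* At the roots $\varepsilon_i\pm\varepsilon_j$, of multiplicity at most $2$, there remain at least $(r-1)^2\ge1$ steps. At the roots $\varepsilon_i$, of multiplicity at most $\mu r$, there remain $\mu r-1$ steps.

- *$B_2$ with $(3,4)$.* A step at $\varepsilon_1+\varepsilon_2$ leads to $(2,2)$ or $(3,4)$. A step at $\varepsilon_1$ then gives $(3,4)$.

- *$C_r$, $r\ge3$.* At the roots $\varepsilon_i\pm\varepsilon_j$, the multiplicity stays in $\{1,2,4,8\}$, and $(r-1)^2\ge4$ steps remain. At the roots $2\varepsilon_i$, it is at most $3$, and $r-1\ge2$ steps remain.

- *$BC_r$.* After steps at $2\varepsilon_1$ and $2\varepsilon_2$, the root system of $\mathfrak h$ is $BC_r$, and its third multiplicity, being $1$ or $3$, equals that of $\mathfrak g$. If $X$ is a Grassmannian with parameter $k$, then $\mathfrak h$ is now in the same family, with some parameter $k'\ge1$. The $\mu r-1\ge k-1$ remaining steps at the roots $\varepsilon_i$ suffice. If $X$ has multiplicities $(4,4,1)$ or $(6,8,1)$, a step at $\varepsilon_1+\varepsilon_2$ brings $\mathfrak h$ to one of these two entries. If it is not yet that of $X$, a step at $\varepsilon_1$ takes $(4,4,1)$ to $(6,8,1)$. □

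**Lemma 3.2** *Let $X$ be irreducible of noncompact type and rank at least two. Let $y_1,\dots,y_m\in\mathfrak n^+$ be such that $\mathfrak a$, the $y_j$ and the $\theta y_j$ generate $\mathfrak g$. If $C$ is closed and convex, and $C^\infty$ contains $\mathfrak a$ and every $\exp(y_j)\cdot\mathfrak a$, then $C=X$.*

*Proof* Otherwise, Theorem 2.2 gives a proper subspace $Z$ such that $Z^\infty$ contains these apartments.

If $g\cdot\mathfrak a\subseteq Z^\infty$, then $Z$ contains the flat $g\exp(\mathfrak a)o$. To see this, take $a\in\mathfrak a^+$. The convex function $d(\cdot,Z)$ is bounded, hence constant, on the line $t\mapsto g\exp(ta)o$. The projection of this line on $Z$ is then a parallel line [12, II.2.12]. By (S4), $Z$ meets the flat, and by Proposition 2.1(a) it contains it. In particular, $o\in Z$ and $\exp(y_j)o\in Z$.

Put $\mathfrak s:=T_oZ\supseteq\mathfrak a$ and $\mathfrak z:=\mathfrak s\oplus[\mathfrak s,\mathfrak s]$. This is a proper $\theta$-stable subalgebra of $\mathfrak g$. Its root decomposition gives
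$$\dim Z=\dim\mathfrak a+\dim(\mathfrak z\cap\mathfrak n^+).$$
The group $\exp(\mathfrak z\cap\mathfrak n^+)\exp\mathfrak a$ preserves $Z$, and acts freely by (S1). Its orbits in the connected manifold $Z$ are therefore open, so it is transitive on $Z$.

By (S1) again, $\exp(y_j)\in\exp(\mathfrak z\cap\mathfrak n^+)$, that is, $y_j\in\mathfrak z$. Hence $\mathfrak z=\mathfrak g$, a contradiction. □

We return to a product (3) with $s\ge1$. Call a chamber $\sigma$ of $Y$ *transversal* if
$$\sigma=g^+\cdot\sigma_-=g^-\cdot\sigma_+\qquad\text{with } g^\pm\in N^\pm,$$
every chamber of $g^+\cdot\mathfrak a$ is opposite to $\sigma_-$, and every chamber of $g^-\cdot\mathfrak a$ is opposite to $\sigma_+$.

The condition on $g^+$ says that $(g^+)^{-1}\cdot\sigma_-$ is opposite to each of the finitely many chambers of $\mathfrak a$. By (S3), it holds on an open dense subset of $N^+$. The same applies to $g^-$. Hence the transversal chambers form an open dense set.

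**Lemma 3.3** *Let $\ell\ge\max\{3,n_0+1\}$, and let $\sigma_j=g_j^+\cdot\sigma_-=g_j^-\cdot\sigma_+$, $3\le j\le\ell$, be transversal chambers, with $g_j^\pm\in N^\pm$. There are $u_1,\dots,u_\ell\in X^\infty$ such that, for every closed convex $C$ with $u_1,\dots,u_\ell\in C^\infty$,*
$$\mathbb R^{n_0}\times\mathfrak a\subseteq C^\infty,\qquad\mathbb R^{n_0}\times(g_j^+\cdot\mathfrak a)\subseteq C^\infty\quad(3\le j\le\ell).$$

*Proof* Choose $c\in\mathfrak a^+$ with $w_0c=-c$, for instance $c=c_0-w_0c_0$ with $c_0\in\mathfrak a^+$. Choose $a\in c+\mathfrak a^+$ such that the numbers $\alpha(a)/\alpha(c)$ are different for nonproportional roots. This excludes only finitely many hyperplanes.

Since $\ell\ge n_0+1$, there are $v_1,\dots,v_\ell$ that span $\mathbb R^{n_0}$ and satisfy
$$(\ell-1)(v_1+v_2)+2\sum_{j\ge3}v_j=0.\tag{4}$$
Define
$$u_1:=(v_1,a),\qquad u_2:=(v_2,-a),\qquad u_j:=(v_j,\,g_j^+\cdot(-c))=(v_j,\,g_j^-\cdot c)\quad(j\ge3).$$
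The last equality holds by (S2), as both second components have type $c$ and lie in $\sigma_j$.

Suppose that $C^\infty$ contains these directions. For $g\in G$, the set
$$A_g:=\{(v,h)\in\mathbb R^{n_0}\times\mathfrak a:\ (v,g\cdot h)\in C^\infty\}$$
is a closed convex cone, by Proposition 2.1(c). Let $A$ be the cone corresponding to the identity, and let $L:=A\cap(-A)$. If a sum of elements of $A$ lies in $L$, then so does each term. We will show that $L=\mathbb R^{n_0}\times\mathfrak a$.

By (S1),
$$A_g\text{ and }A\text{ coincide on }\mathbb R^{n_0}\times\operatorname{cl}\sigma_\pm\quad\text{whenever }g\in N^\pm.\tag{5}$$
For $j\ge3$, the cone $A_{g_j^+}$ contains $(v_1,a)$ and $(v_j,-c)$. Since $a-c$ is dominant, (5) gives $(v_1+v_j,a-c)\in A$. In the same way, $(v_2+v_j,c-a)\in A$. By (4), these $2(\ell-2)$ vectors, together with $u_1$ and $u_2$, have sum zero. All of them therefore lie in $L$, and we obtain
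$$u_1,\ u_2,\ (v_1+v_2,0)\in L,\qquad(v_j,0)\in L\quad(j\ge3).\tag{6}$$

If $g\in N^+$ and $z\in A_g$, then $z+\lambda u_1\in A$ for large $\lambda$, by (5). Thus $z\in A$, by (6). Using $u_2$ for $N^-$, we conclude that
$$A_g\subseteq A\quad\text{for all }g\in N^+\cup N^-.\tag{7}$$

For $t\ge0$, put $b(t):=(a-tc)^+$. The vector $(v_1+tv_3,a-tc)$ lies in $A_{g_3^+}$. The direction $g_3^+\cdot(a-tc)$ has type $b(t)$, and by transversality it lies in the closure of a chamber opposite to $\sigma_-$. By (S2) and (S3), it equals $g\cdot b(t)$ for some $g\in N^-$. Then (7) gives
$$(v_1+tv_3,\,b(t))\in A.$$
Likewise, $(v_2+tv_3,tc-a)\in A_{g_3^-}$, and $g_3^-\cdot(tc-a)=g\cdot(-b(t))$ for some $g\in N^+$. Hence
$$(v_2+tv_3,\,-b(t))\in A.$$
The sum of these two vectors lies in $L$, by (6). It follows that
$$(v_1,b(t))\in L\quad\text{for all }t\ge0.\tag{8}$$

The path $b$ is piecewise affine. On each piece, $b(t)=w(a-tc)$ for some $w\in W$, and differentiating (8) gives $(0,wc)\in L$. On the first piece $w$ is the identity, and on the last one $w=w_0$.

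By the choice of $a$, the path $a-tc$ crosses one wall at a time. So, from one piece to the next, $w$ changes to $s_\alpha w$, where $s_\alpha$ is the reflection in a simple root $\alpha$. The difference $wc-s_\alpha wc$ is a nonzero normal vector to $\ker\alpha$. Every simple root occurs in this way, since otherwise $w_0$ would fix a nonzero dominant vector. These normals span $\mathfrak a$, so $\{0\}\times\mathfrak a\subseteq L$. Now (6) gives $(v_j,0)\in L$ for all $j$, and thus $A=\mathbb R^{n_0}\times\mathfrak a$.

Finally, $A_{g_j^+}$ contains $\mathbb R^{n_0}\times\mathfrak a^+$ by (5), and it contains $(v_j,-c)$. It therefore contains a neighborhood of the origin, and equals $\mathbb R^{n_0}\times\mathfrak a$. □

**Remark 3.1** Inclusion (7) is a form of the retraction onto an apartment, familiar from the theory of buildings. It folds the segment between two directions into the broken path $b$, whose corners span $\mathfrak a$. This is why the number of directions need not grow with the rank.

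We can now prove the main result.

**Theorem 3.1** *Let $X$ be a symmetric Hadamard manifold, decomposed as in (3). If $X$ has a rank one factor, then $\tau(X)=+\infty$. Otherwise,*
$$\tau(X)=\max\{n_0+1,\nu(X_1),\dots,\nu(X_s)\}.$$

*Proof* By Propositions 3.3 and 3.4, it remains to find $\ell:=\nu(X)$ directions forming a determining set when there is no rank one factor. If $s=0$, take $n_0+1$ positively spanning vectors.

Let $s\ge1$. Consider the tuples $(y_3,\dots,y_\ell)\in(\mathfrak n^+)^{\ell-2}$ whose components in every factor $X_i$ satisfy the generation hypothesis of Lemma 3.2. They form an open set, because generation means that finitely many iterated brackets span the Lie algebra. This set is nonempty by Lemma 3.1. By (S3) and the density of transversal chambers, it contains a tuple for which every $\exp(y_j)\cdot\sigma_-$ is transversal.

Take the directions $u_1,\dots,u_\ell$ of Lemma 3.3 for these chambers, and let $C$ be closed and convex with all $u_j\in C^\infty$. Fix any $x\in C$. By Lemma 3.3 and Proposition 2.1(a), the slice of $C$ through $x$ parallel to $\mathbb R^{n_0}$ is the whole factor. The slice parallel to $X_i$ satisfies the hypothesis of Lemma 3.2, so it is also the whole factor. Changing one coordinate at a time, we get $C=X$. Proposition 3.1 completes the proof. □

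## 4 Applications in Optimization

We first identify the symmetric Hadamard manifolds on which [1, Proposition 4.2] remains true.

**Corollary 4.1** *For a symmetric Hadamard manifold $X$, the following are equivalent.*

(a) *A proper, lsc and quasiconvex function $f$ on $X$ is bounded iff $f^{qx}$ is real-valued.*

(b) *$X$ has a finite determining set.*

(c) *$X$ has no rank one factor.*

*Proof* Theorem 3.1 gives (c) ⇒ (b). Definition 3.1 and (2) give (b) ⇒ (a). Proposition 3.4 gives (a) ⇒ (c). □

The same number governs upper bounds obtained from finitely many function values, as the vertices of an enclosing simplex provide in $\mathbb R^n$.

**Corollary 4.2** *Let $X$ be a symmetric Hadamard manifold without rank one factors. Every bounded set $B\subseteq X$ lies in the closed convex hull of some $\nu(X)$ points $x_j$. Thus*
$$\sup_Bf\le\max_jf(x_j)$$
*for every lsc quasiconvex $f$. The closed convex hull of fewer than $\nu(X)$ points has empty interior.*

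*Proof* Combine Theorem 3.1 with Propositions 3.2 and 3.3. □

We now consider the manifold $\mathbb P_n$ of real positive definite $n\times n$ matrices, with the affine-invariant metric and base point $I$. Its geodesics are the curves
$$t\mapsto g\,e^{t\operatorname{diag}(a)}g^T,\qquad g\in GL_n(\mathbb R),\ a\in\mathbb R^n.\tag{9}$$
A symmetric matrix $H$ represents the direction of $t\mapsto e^{tH}$.

Since $\mathbb P_n=\mathbb R\times SL_n(\mathbb R)/SO(n)$, Theorem 3.1 gives $\tau(\mathbb P_n)=3$ for $n\ge3$. The next result exhibits a determining triple. Its proof uses neither Theorem 2.2 nor Table 1; the second half is the classical construction of a Möbius net.

**Theorem 4.1** *Let $n\ge3$, let $D:=\operatorname{diag}(n,n-1,\dots,1)$, and let $J$ be the matrix with all entries equal to one. Every proper, lsc and quasiconvex function $f$ on $\mathbb P_n$ satisfies*
$$\sup_{\mathbb P_n}f=\max\{f^{qx}(D),f^{qx}(-D),f^{qx}(J)\}=\max\Big\{\sup_{t\in\mathbb R}f(e^{tD}),\ \sup_{t\ge0}f(I+tJ)\Big\}.$$

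*Proof* Since $e^{tJ}=I+\frac{e^{nt}-1}{n}J$, the second equality follows from the first and (1). Let $C$ be closed and convex with $D,-D,J\in C^\infty$. By Proposition 3.1, we must show that $C=\mathbb P_n$.

Write $[g;a]$ for the direction of (9), and regard $g$ as a basis $(g_1,\dots,g_n)$. This direction depends only on the linear spaces
$$V_\lambda:=\operatorname{span}\{g_j:a_j\ge\lambda\},\qquad\lambda\in\mathbb R.$$
Indeed, after a permutation, two pairs with the same spaces have the form $(g,a)$ and $(gT,a)$, with $T_{ij}=0$ whenever $a_i<a_j$. The matrices $T_t:=e^{-t\operatorname{diag}(a)/2}\,T\,e^{t\operatorname{diag}(a)/2}$, $t\ge0$, are bounded and have constant nonzero determinant. So the distance $d(I,T_tT_t^T)$ between the two rays is bounded.

By Proposition 2.1(c), each set $A_g:=\{a:[g;a]\in C^\infty\}$ is a convex cone. Put $p_k:=e_1+\dots+e_k$ and $a:=(-n,\dots,-1)$. For $g=(p_n,e_2,\dots,e_n)$, we have $-D=[g;a]$ and $J=[g;ne_1]$. Hence $[g;a+ke_1]\in C^\infty$ for $1\le k\le n$.

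For the basis $g'=(p_1,\dots,p_k,e_{k+1},\dots,e_n)$, we have
$$[g;a+ke_1]=[g';a+p_k].$$
To check this, note that all the weights are integers, and take $\lambda=j-n-1$. On both sides, $V_\lambda$ equals $\mathbb R^n$ for $j\le2$, equals $\operatorname{span}\{p_n,e_j,\dots,e_n\}$ for $2\le j\le k+1$, and equals $\operatorname{span}\{e_j,\dots,e_n\}$ for $j>k+1$.

Also $D=[g';-a]$. Adding in $A_{g'}$, we obtain $[I;p_k]=[g';p_k]\in C^\infty$. Thus $A_I$ contains the basis $p_1,\dots,p_n$ and the vector $a=-\sum_kp_k$. It follows that $A_I=\mathbb R^n$. In particular, $-I\in C^\infty$, so $(-1,\dots,-1)\in A_g$ for every $g$.

Let $\mathcal L$ be the family of linear subspaces of $\mathbb R^n$ whose orthogonal projectors belong to $C^\infty$. Given $V,V'\in\mathcal L$, take a basis adapted to both and add the corresponding zero-one weights. If $V\cap V'=\{0\}$, this shows that $V+V'\in\mathcal L$. If $V+V'=\mathbb R^n$, adding $(-1,\dots,-1)$ as well shows that $V\cap V'\in\mathcal L$.

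Put $S:=\{x:\mathbb Rx\in\mathcal L\}$. This set is closed, is stable under scalar multiplication, and contains $e_1,\dots,e_n,p_n$. Considering $\operatorname{span}\{x,y\}\cap H$, we obtain the following rule:

(P) If a hyperplane $H$ is spanned by elements of $S$, and $y\in S\setminus H$, then the projection onto $H$ along $y$ maps $S$ into $S$.

Coordinate projections of $p_n$ show that $S$ contains all zero-one vectors. Let $i,j,k$ be distinct, and let $x\in S$ with $x_k=0$. Project $x$ along $e_k$ onto $\{z:z_k=z_j\}$, and then along $e_i+e_k$ onto $\{z:z_k=0\}$. By (P), $x-x_je_i\in S$. Exchanging the two directions of projection gives $x+x_je_i\in S$. By the Euclidean algorithm, $S$ contains every integer vector having a zero coordinate.

Any other $x\in\mathbb Z^n$ is the projection of $x-x_2e_2$ along $e_2$ onto the hyperplane spanned by $x_1e_1+x_2e_2,e_3,\dots,e_n$. As $n\ge3$, all these vectors lie in $S$, so $x\in S$. Hence $\mathbb Z^n\subseteq S$, and $S=\mathbb R^n$.

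Each $A_g$ now contains $e_1,\dots,e_n$ and $(-1,\dots,-1)$, so it equals $\mathbb R^n$. By Proposition 2.1(a), $C=\mathbb P_n$. □

The restriction $n\ge3$ cannot be relaxed to $n\ge2$, as a linear fractional function shows.

**Example 4.1** On $\mathbb P_2$, let $f(M):=|M_{12}|/M_{22}$. Along the geodesic (9),
$$\frac{M_{12}}{M_{22}}=\frac{g_{11}g_{21}\,\xi+g_{12}g_{22}}{g_{21}^2\,\xi+g_{22}^2},\qquad\xi=e^{t(a_1-a_2)}.$$
This is a monotone and bounded function of $\xi>0$; it is constant if $g_{21}g_{22}=0$. So $f$ is continuous, quasiconvex and bounded on every complete geodesic, and $f^{qx}$ is real-valued. Nevertheless, $f$ is unbounded.

**Remark 4.1** Theorem 3.1 also covers Hermitian positive definite matrices. In the complex case, $\tau=3$ for every order $n\ge3$. In the quaternionic case, $\tau=4$ for $n=3$, but $\tau=3$ for $n\ge4$.

## 5 Conclusions

Among symmetric Hadamard manifolds, a rank one factor is the only obstruction to the boundedness criterion of [1]. Without such a factor, $\nu(X)$ fixed directions determine the supremum of every proper, lsc and quasiconvex function, and no smaller set does. For nonsymmetric manifolds, Proposition 3.4 shows that the criterion fails in the presence of a factor of pinched negative curvature. We do not know a characterization for general Hadamard manifolds.

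## References

1. Hadjisavvas, N., Lara, F., Martínez-Legaz, J.E.: A quasiconvex asymptotic function with applications in optimization. J. Optim. Theory Appl. 180, 170–186 (2019)
2. Flores-Bazán, F., Hadjisavvas, N.: Zero-scale asymptotic functions and quasiconvex optimization. J. Convex Anal. 26, 1255–1276 (2019)
3. Lara, F., Tuyen, N.V., Nghi, T.V.: Weak sharp minima at infinity and solution stability in mathematical programming via asymptotic analysis. arXiv:2410.04695 (2024)
4. Alizadeh, M.H., Lara, F.: Existence results and KKT optimality conditions for generalized quasiconvex functions. arXiv:2602.12455 (2026)
5. Sra, S., Hosseini, R.: Conic geometric optimization on the manifold of positive definite matrices. SIAM J. Optim. 25, 713–739 (2015)
6. Kapovich, M., Leeb, B., Millson, J.: Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. J. Differential Geom. 81, 297–354 (2009)
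7. Hirai, H.: Convex analysis on Hadamard spaces and scaling problems. Found. Comput. Math. 24, 1979–2016 (2024)
8. Kleiner, B., Leeb, B.: Rigidity of invariant convex sets in symmetric spaces. Invent. Math. 163, 657–676 (2006)
9. Quint, J.-F.: Groupes convexes cocompacts en rang supérieur. Geom. Dedicata 113, 1–19 (2005)
10. Anderson, M.T.: The Dirichlet problem at infinity for manifolds of negative curvature. J. Differential Geom. 18, 701–721 (1983)
11. Lytchak, A., Petrunin, A.: About every convex set in any generic Riemannian manifold. J. Reine Angew. Math. 782, 235–245 (2022)
12. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
13. Eberlein, P.: Geometry of Nonpositively Curved Manifolds. University of Chicago Press, Chicago (1996)
14. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
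15. Kleiner, B., Leeb, B.: Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings. Publ. Math. IHÉS 86, 115–197 (1997)
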